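# Scheduling Unrelated Machines with Arbitrary Splitting Penalties: The Approximation Threshold Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the assignment of jobs to unrelated machines when jobs may be divided and each fraction has its own load and cost. For every job and machine, the admissible fractions are listed in the input, the load is any nondecreasing function of the fraction, and the cost is any nonnegative function. We give a polynomial-time 3-approximation for the makespan and prove that no smaller factor is possible unless P = NP. The algorithm also stays within twice a given cost budget. Unless P = NP, a cost factor $\alpha<2$ forces a load factor of at least $1+\alpha/(\alpha-1)$. Thus neither of our two factors can be lowered while keeping the other. When every job is either kept whole or divided into a prescribed number of equal parts, we match the entire trade-off curve. The hardness of 3 already holds for setup times with upper limits on the lot sizes.

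**Keywords:** generalized assignment, splittable jobs, knapsack-cover inequalities, hardness of approximation.

## 1 Introduction

Many assignment decisions can be taken fractionally, but at a price. A production order can be shared among plants, each of which needs a setup, has limited tooling and may charge for small lots. Malaguti, Monaci, Paronuzzi and Pferschy [12] proposed to describe this price by an arbitrary function of the fraction. They named scheduling as a main application and developed the case of one knapsack, with the penalty placed either in the objective or in the weight. For that case they obtained a fully polynomial approximation scheme, provided that the profit functions can be inverted efficiently.

With one knapsack, then, arbitrary penalties do not change the best achievable approximation ratio. We ask what happens when the pieces of an item can go to different resources.

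In the *Fractional Assignment Problem with Penalties* (FAPP) we are given a set $M$ of $m$ machines and a set $N$ of $n$ jobs. For each pair $(i,j)\in M\times N$ the input lists:

- a finite set $X_{ij}\subset[0,1]$ of admissible fractions, containing $0$;
- a nondecreasing load $G_{ij}(x)\ge 0$ and an arbitrary cost $H_{ij}(x)\ge0$ for $x\in X_{ij}$, with $G_{ij}(0)=H_{ij}(0)=0$.

All data are rational. A nonzero admissible fraction $x$ is a *piece*, and $G_{ij}(x)$ is its *size*. A *solution* selects one $x_{ij}\in X_{ij}$ for each pair, so that $\sum_{i}x_{ij}\ge1$ for every job $j$. Its loads and its cost are

$$L_i(x)=\sum_{j\in N}G_{ij}(x_{ij}),\qquad H(x)=\sum_{i\in M}\sum_{j\in N}H_{ij}(x_{ij}),$$

and its *makespan* is $\max_i L_i(x)$. The functions $G$ and $H$ carry the two kinds of penalty considered in [12]. Nondecreasing functions on the whole interval $[0,1]$, with the requirement $\sum_i x_{ij}=1$, are treated in Section 3.3.

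Given capacities $T_i\ge0$ and a budget $C\ge0$, a solution *meets the targets* if $L_i(x)\le T_i$ for all $i$ and $H(x)\le C$. An *$(\alpha,\rho)$-algorithm* runs in polynomial time and does one of two things. It either correctly reports that the targets cannot be met, or returns a solution with $H(x)\le\alpha C$ and $L_i(x)\le\rho T_i$ for all $i$.

**Literature review.** When $X_{ij}=\{0,1\}$, FAPP is the generalized assignment problem. Lenstra, Shmoys and Tardos [11] gave a 2-approximation for the makespan and ruled out factors below $3/2$ unless P = NP. Shmoys and Tardos [15] gave a $(1,2)$-algorithm.

The closest work on splitting is by Correa et al. [4], who considered a constant penalty: a fraction $x>0$ has load $s_{ij}+p_{ij}x$. They approximate the makespan within any factor above $(3+\sqrt5)/2\approx2.618$, and prove hardness below $e/(e-1)\approx1.582$. Fotakis, Matuschke and Papadigenopoulos [7] studied malleable jobs, whose parts must run simultaneously, under a monotone work assumption. They obtained the factor $2e/(e-1)$ and the same hardness bound. Both algorithms use the fact that multiplying the time given to a job multiplies the work done at least proportionally. Arbitrary penalties do not have this property.

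FAPP with one job, no loads and nondecreasing costs is the nonlinear knapsack-cover problem of Fielbaum, Morales and Verschae [6]. They extended the knapsack-cover inequalities of Carr et al. [3] to that setting and rounded them within a factor of 2. We use their inequalities and their doubling step. Rounding a bipartite assignment with an error of one item on both sides is known for binary variables, see Budish et al. [2]. We need a version with several options per edge and arbitrary costs.

Our reduction uses the method of Dinur and Safra [5] for finding a few decisive coordinates in a monotone family. From Guruswami and Lee [10] it takes the idea of joining many blocks, all but one of which behave well. An indivisible job that must land on one of many loaded machines is a familiar device in integrality gap constructions [4, 16].

**Paper contribution.** To our knowledge, the approximability of FAPP has not been determined before. We prove the following results, where all lower bounds assume P ≠ NP.

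1. FAPP has a $(2,3)$-algorithm, and hence a 3-approximation for the makespan (Sections 2 and 3). For nondecreasing functions on $[0,1]$ that can be evaluated and inverted efficiently, the factors become $(2+\varepsilon,3+\varepsilon)$.

2. The makespan cannot be approximated within any factor below 3 (Section 4). More precisely, for each rational $q\in(0,1]$, the best load factor is exactly $2+q$ when no piece exceeds $q$ times the capacity of its machine. The hardness of 3 holds for setup times with lot-size limits, so these limits make the problem of [4] strictly harder.

3. There is no $(\alpha,\rho)$-algorithm with $1\le\alpha<2$ and $\rho<1+\alpha/(\alpha-1)$. In particular, there is no $(1,\rho)$-algorithm for any constant $\rho$, in contrast with [15].

4. Suppose that each job is either kept whole or divided into a prescribed number of equal parts. Then an $(\alpha,\rho)$-algorithm exists if and only if $\rho\ge3$ and $1/\alpha+1/(\rho-1)\le1$.

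## 2 Structural results

Pieces that exceed the capacity of their machine cannot occur in a solution that meets the targets. Our algorithms delete them, which justifies the following assumption.

**Assumption 1** *The largest size $q_i$ of a piece on machine $i$ satisfies $q_i\le T_i$.* (We set $q_i=0$ if there is no piece.)

All our algorithms end with the same rounding step. We regard pairs $(i,j)$ as edges of a bipartite graph whose nodes are the machines and the jobs.

**Lemma 1** *Suppose that each edge $e=(i,j)$ has a finite set $S_e\subset[0,1]$, a probability vector $z_e$ on $S_e$, nondecreasing functions $g_e:S_e\to[0,q_i]$ and $v_e:S_e\to[0,d_j]$ with $d_j>0$, and an arbitrary function $c_e$ on $S_e$. Let all data be rational, and let $\bar g_e,\bar v_e,\bar c_e$ denote the expectations under $z_e$. Then one can select $x_e\in S_e$ in polynomial time so that*

$$\sum_e c_e(x_e)\le\sum_e\bar c_e, \tag{1}$$

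$$\sum_{e\ni i}g_e(x_e)\le\sum_{e\ni i}\bar g_e+q_i\qquad(i\in M), \tag{2}$$

$$\sum_{e\ni j}v_e(x_e)>\sum_{e\ni j}\bar v_e-d_j\qquad(j\in N). \tag{3}$$

**Proof.** The *total* of a node is the sum of the expectations of $g_e$ (for a machine) or of $v_e$ (for a job) over its edges. An edge is *fractional* if its current probability vector has at least two points in its support. We maintain a set $A$ of active nodes, initially all of them, and repeat two steps.

First, consider the probability vectors whose supports are contained in the current ones and which give each active node its initial total. They form a polytope that contains the current point. We move to a vertex of minimum expected cost.

Second, if an active node has at most one fractional edge, we remove it from $A$. Otherwise we stop. There are at most $m+n+1$ rounds, and the expected cost never increases.

After a node is removed, at most one of its edges can still change. For a machine, the total can therefore increase by at most $q_i$. For a job, the final choice on that edge had positive probability at the time of removal, so the total decreases by less than $d_j$. Thus (2) and (3) will hold at all removed nodes.

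When we stop, let $F$ be the set of fractional edges and let $\nu_e$ be the support size of edge $e$. A vertex has no more positive variables than there are equations, and there is one equation per edge and per active node. Hence $\sum_{e\in F}(\nu_e-1)\le|A|$. Every active node has at least two edges in $F$, so

$$2|A|\le\sum_{u\in A}\deg_F(u)\le2|F|\le2\sum_{e\in F}(\nu_e-1)\le2|A|.$$

Equality holds throughout. Each fractional edge therefore has exactly two options and two active endpoints, and each active node has exactly two fractional edges.

For $e\in F$, let $\theta_e\in(0,1)$ be the probability of the larger option. Consider the vectors $\theta'\in[0,1]^F$ such that

$$\lfloor\theta_e+\theta_f\rfloor\le\theta'_e+\theta'_f\le\lceil\theta_e+\theta_f\rceil$$

for the two fractional edges $e,f$ at each active node. The graph is bipartite, so this polytope is integral. It contains $\theta$, and we choose an integer point of minimum cost. This proves (1).

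It remains to check the active nodes. By monotonicity, passing to the larger option raises $g_e$ by an amount in $[0,q_i]$ and $v_e$ by an amount in $[0,d_j]$.

At a machine, if at most one edge is rounded up, the total rises by at most $q_i$. If both are, then $\theta_e+\theta_f>1$, and it rises by at most $(2-\theta_e-\theta_f)q_i\le q_i$.

At a job, if at most one edge is rounded down, the total falls by less than $d_j$. If both are, then $\theta_e+\theta_f<1$, and it falls by at most $(\theta_e+\theta_f)d_j<d_j$. □

## 3 Models and algorithms for FAPP

Lemma 1 may leave a job incomplete. We compensate for this loss in advance, by means of a strong linear model.

### 3.1 General model

The variable $y_{ij}(x)\ge0$ indicates that fraction $x\in X_{ij}$ is selected. For a job $j$ and a vector $b\in\prod_i X_{ij}$, put $D(b)=\max\{0,1-\sum_i b_i\}$. Writing $t^+=\max\{t,0\}$, the model reads:

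$$\sum_{x}y_{ij}(x)=1\qquad (i\in M,\ j\in N) \tag{4}$$

$$\sum_{j}\sum_x G_{ij}(x)\,y_{ij}(x)\le T_i\qquad (i\in M) \tag{5}$$

$$\sum_{i,j}\sum_x H_{ij}(x)\,y_{ij}(x)\le C \tag{6}$$

$$\sum_i\sum_x\min\{(x-b_i)^+,D(b)\}\,y_{ij}(x)\ge D(b)\qquad\Big(j\in N,\ b\in\prod_iX_{ij}\Big). \tag{7}$$

Constraints (7) are the nonlinear knapsack-cover inequalities of [6]. Every solution satisfies $\sum_i(x_{ij}-b_i)^+\ge D(b)$, and this remains true when each term is truncated at $D(b)$. Hence the model is feasible whenever the targets can be met.

Given $y$, let the *median* $b_{ij}$ be the smallest $b\in X_{ij}$ with $\sum_{x>b}y_{ij}(x)\le1/2$. We call $y\ge0$ *acceptable* if it satisfies (4)–(6) and, for each job $j$, the single inequality (7) for the vector $(b_{ij})_{i\in M}$.

**Proposition 1** *In polynomial time one can find an acceptable $y$ or establish that (4)–(7) has no nonnegative solution.*

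**Proof.** We proceed as in [3]. Every inequality has polynomial encoding length. The ellipsoid method therefore finds a feasible point, or proves that none exists, with polynomially many calls to a separation routine [9, Section 6.4].

We answer each call by testing acceptability. A failed test provides a violated constraint, so our answers are those of an exact separation routine until some point passes. We stop at the first such point. Since every feasible point is acceptable, the only other outcome is a proof of infeasibility. □

### 3.2 An algorithm for the general case

Algorithm 1 keeps the upper half of each distribution $y_{ij}$ and rounds the result.

**Algorithm 1**

1. Find an acceptable $y$ by Proposition 1, or report that the targets cannot be met.
2. Compute the medians $b_{ij}$ and put $D_j=\max\{0,1-\sum_i b_{ij}\}$.
3. On $S_{ij}=\{x\in X_{ij}:x\ge b_{ij}\}$, define
$$z_{ij}(x)=2y_{ij}(x)\quad(x>b_{ij}),\qquad z_{ij}(b_{ij})=1-2\sum_{x>b_{ij}}y_{ij}(x).$$
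4. Apply Lemma 1 with $g=G$, $c=H$ and $v_{ij}(x)=\min\{x-b_{ij},D_j\}$. Take $d_j=D_j$ if $D_j>0$, and $d_j=1$ otherwise. Return the selected fractions.

**Theorem 1** *Algorithm 1 runs in polynomial time. It either correctly reports that the targets cannot be met, or returns a solution with*

$$H(x)\le2C,\qquad L_i(x)\le2T_i+q_i\le3T_i\quad(i\in M).$$

**Proof.** By the definition of the median, $z_{ij}$ is a probability vector and $\sum_{x\ge b_{ij}}y_{ij}(x)\ge1/2$. The latter inequality gives $z_{ij}(b_{ij})\le2y_{ij}(b_{ij})$, so $z\le2y$. Loads and costs are nonnegative. Under $z$, the expected cost is thus at most $2C$ and the expected load of machine $i$ is at most $2T_i$. The two bounds follow from (1) and (2).

We check that each job $j$ is completed. If $D_j=0$, then $\sum_i x_{ij}\ge\sum_i b_{ij}\ge1$. Otherwise, inequality (7) for the medians gives $\sum_i\bar v_{ij}\ge2D_j$. By (3),

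$$\sum_i x_{ij}\ge\sum_i b_{ij}+\sum_i v_{ij}(x_{ij})>(1-D_j)+(2D_j-D_j)=1.\qquad\square$$

**Corollary 1** *The minimum makespan of FAPP can be approximated within a factor of 3 in polynomial time.*

**Proof.** Ignore the costs, scale the sizes to integers and give all machines the same capacity $T$. If Algorithm 1 fails when $T$ is the sum of all sizes, there is no solution. Otherwise, binary search finds an integer $T$ at which it succeeds and such that $T=0$ or it fails at $T-1$. The optimum is then at least $T$. □

### 3.3 Penalty functions on the whole interval

Now let $G_{ij}$ and $H_{ij}$ be nondecreasing functions on $[0,1]$ that vanish at $0$, and require $\sum_i x_{ij}=1$. As in the approximation scheme of [12], we need access to inverse functions. We assume that the functions can be evaluated in polynomial time, and that

$$\varphi_{ij}(g,h)=\max\{x\in[0,1]:G_{ij}(x)\le g,\ H_{ij}(x)\le h\}$$

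exists and can be computed in polynomial time.

**Proposition 2** *Under these assumptions there is a $(2+\varepsilon,3+\varepsilon)$-algorithm for every rational $\varepsilon>0$, with running time polynomial also in $1/\varepsilon$.*

**Proof.** Let $B=\lceil2mn/\varepsilon\rceil$. Let $X_{ij}$ consist of $0$ and the values $\varphi_{ij}(kT_i/B,\ \ell C/B)$ for $k,\ell\in\{0,\dots,B\}$. All pieces on machine $i$ have size at most $T_i$.

Suppose that $x^*$ meets the targets. Round $G_{ij}(x^*_{ij})$ and $H_{ij}(x^*_{ij})$ up to the two grids and apply $\varphi_{ij}$. This gives an admissible fraction that is at least $x^*_{ij}$. The resulting solution has loads at most $(1+\varepsilon/2)T_i$ and cost at most $(1+\varepsilon/2)C$.

Theorem 1 with these enlarged targets gives the claimed factors. Finally, we decrease fractions until each job sums to exactly 1, which increases no load and no cost. □

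### 3.4 Jobs divided into equal parts

An instance has *equal parts* if each job $j$ has an integer $k_j\ge2$ such that $X_{ij}\subseteq\{0,1/k_j,1\}$ for all $i$. Here we can exchange load for cost.

**Theorem 2** *Let $\beta\ge2$ be rational. For instances with equal parts, one can in polynomial time either correctly report that the targets cannot be met, or find a solution with*

$$H(x)\le\frac{\beta}{\beta-1}\,C,\qquad L_i(x)\le\beta T_i+q_i\quad(i\in M).$$

**Proof.** After dropping superfluous pieces, each job uses exactly $k$ pieces of fraction $1/k$ for some *mode* $k\in\{1,k_j\}$. Introduce variables $\tau_{jk}\ge0$ and $y_{ijk}$, with $y_{ijk}=0$ if $1/k\notin X_{ij}$, subject to

$$\sum_k\tau_{jk}=1,\qquad0\le y_{ijk}\le\tau_{jk},\qquad\sum_i y_{ijk}=k\,\tau_{jk}.$$

Add the linear capacity and budget constraints. If this program is infeasible, the targets cannot be met. Otherwise fix a feasible point, and let $C_{jk}=\sum_iH_{ij}(1/k)\,y_{ijk}$.

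Call a mode *available* if $\tau_{jk}\ge1/\beta$. At most one of the two modes is unavailable, so the available ones have total weight at least $1-1/\beta$. For each job choose the available mode $k$ with the smallest ratio $C_{jk}/\tau_{jk}$. This ratio is at most $\frac{\beta}{\beta-1}\sum_{k'}C_{jk'}$.

On each pair $(i,j)$, give the fraction $1/k$ probability $y_{ijk}/\tau_{jk}\le\beta y_{ijk}$, and give the remaining probability to $0$. Apply Lemma 1 with $g=G$, $c=H$, $v(0)=0$, $v(1/k)=1$ and $d_j=1$. The bounds on cost and load follow from (1) and (2). By (3), job $j$ receives more than $k-1$ pieces, hence at least $k$. □

## 4 Hardness of approximation

We now show that the bounds of Theorems 1 and 2 are best possible. We read $\alpha/(\alpha-1)$ as $\infty$ for $\alpha=1$.

**Theorem 3** *Fix a rational $q\in(0,1]$. The following problems are NP-hard on instances with equal parts in which every piece has size at most $q$.*

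*(i) For any fixed $\rho<2+q$: distinguish instances with a solution of makespan at most 1 from instances in which every solution has makespan greater than $\rho$.*

*(ii) For any fixed $1\le\alpha<2$ and $\rho<q+\alpha/(\alpha-1)$: given $C$, distinguish instances with a solution of makespan at most 1 and cost at most $C$ from instances in which every solution of cost at most $\alpha C$ has makespan greater than $\rho$.*

In the reduction, most jobs either stay whole on a *home machine* or are split over many *test machines*. For part (i), an intended solution splits about half of these jobs, and the sizes are chosen so that it has makespan 1. A home machine that keeps all its jobs then has load 2, and a test machine that receives all its pieces has load almost 2.

Indivisible jobs of size about $q$ are added on both sides. On the home side, they force every solution of makespan below $2+q$ to split a constant fraction of the jobs. On the test side, they make this impossible for negative instances.

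### 4.1 Tools

Write $[R]=\{1,\dots,R\}$. A *Label Cover* instance is a bipartite graph $(U\cup V,E)$ without isolated vertices, with a map $\pi_e:[R]\to[R']$ for each edge. A labeling $\sigma$ gives each vertex of $V$ a label in $[R]$ and each vertex of $U$ a label in $[R']$. It satisfies $e=(u,v)$ if $\pi_e(\sigma(v))=\sigma(u)$. We use three published results.

**Fact 1** ([1, 13]) *For every $\gamma>0$ there are $R,R'$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $\gamma$ of them. This holds when all vertices of $V$ have the same degree.*

We replace each $v\in V$ by $\lceil1/\gamma\rceil$ identical copies, which preserves both cases and the degree condition. Afterwards, two independent uniformly random edges at any $u\in U$ have the same endpoint in $V$ with probability at most $\gamma$.

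Let $\mu_p$ be the distribution on subsets of $[R]$ that includes each label independently with probability $p$. For a family $\mathcal F$ of subsets, let $I_p(\mathcal F)$ be the sum over $\ell\in[R]$ of the probability, for $A\sim\mu_p$, that exactly one of $A\cup\{\ell\}$ and $A\setminus\{\ell\}$ is in $\mathcal F$. A family is *monotone* if it is closed under taking supersets.

**Fact 2** (Russo [14]) *If $\mathcal F$ is monotone, then $\frac{d}{dp}\mu_p(\mathcal F)=I_p(\mathcal F)$.*

**Fact 3** (Friedgut [8]; see also [5]) *For every interval $[p,p']\subset(0,1)$ and all $B,\xi>0$ there is an integer $K\ge1$, independent of $R$, with the following property. If $\tilde p\in[p,p']$ and $I_{\tilde p}(\mathcal F)\le B$, then there are a set $J$ with $|J|\le K$ and a family $\mathcal F'$, membership in which depends only on the intersection with $J$, such that $\mu_{\tilde p}(\mathcal F\triangle\mathcal F')\le\xi$.*

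Fix integers $1\le a<s$ and put

$$p=\frac{a+1}{s+1},\qquad r=s+2.$$

A *table* is an array of subsets of $[R]$ with $r$ rows and $s$ columns, repetitions being allowed. A label is *regular* for a table if it belongs to at most $a+1$ entries of each row, and to no entry of some row. The other labels are *exceptional*.

**Lemma 2** *For every $\delta\in(0,1]$ there is an integer $K\ge1$, depending only on $a,s,\delta$, such that every family $\mathcal F$ with $\mu_p(\mathcal F)\ge\delta$ admits a table with entries in $\mathcal F$ and at most $K$ exceptional labels.*

**Proof.** Put $p'=(1-1/r)(a+1)/s$. Since $(s+1)^2>s(s+2)$, we have $p<p'<1$. Let $\mathcal F^\uparrow$ be the family of all supersets of members of $\mathcal F$.

By Fact 2 and the mean value theorem, some $\tilde p\in(p,p')$ has $I_{\tilde p}(\mathcal F^\uparrow)\le1/(p'-p)$. Moreover, $\mu_{\tilde p}(\mathcal F^\uparrow)\ge\delta$. Apply Fact 3 to $\mathcal F^\uparrow$ with $\xi=\delta/(4rs)$, obtaining $J$ and $\mathcal F'$. Then $\mu_{\tilde p}(\mathcal F')\ge\delta/2$, so

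$$\Pr_{A\sim\mu_{\tilde p}}[A\notin\mathcal F^\uparrow\mid A\in\mathcal F']\le\frac1{2rs}.$$

The same bound holds conditionally on some fixed value of $A\cap J$. By monotonicity, we may replace this value by $J$ and increase $\tilde p$ to $p'$. Hence

$$\Pr_{A\sim\mu_{p'}}[A\cup J\notin\mathcal F^\uparrow]\le\frac1{2rs}. \tag{8}$$

Build a random table as follows. Put the labels of $J$ in every entry. Independently for each label outside $J$, choose a uniformly random row that omits it, and put it in $a+1$ uniformly chosen entries of every other row.

All labels outside $J$ are regular, and each entry is distributed as $A\cup J$ in (8). By the union bound, with positive probability all $rs$ entries belong to $\mathcal F^\uparrow$. Replace each entry by a subset of it that belongs to $\mathcal F$. Regular labels remain regular. □

### 4.2 The construction

Besides $a$ and $s$, we use an integer $Q\ge2$. We put

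$$\eta=\frac1{Q(a+1)+s},\qquad\lambda=q+(Q-1)s\eta,$$

and require

$$s-a\ge1/q,\qquad s\eta<q. \tag{9}$$

As $Q\to\infty$, the second condition eventually holds and $\lambda\to q+s/(a+1)$. Given a Label Cover instance, we build the following FAPP instance. Only the pieces listed below exist.

**Home machines and ordinary jobs.** Let $\Omega=\{0,1,\dots,s\}$. For $h\in[s]$, let $W_h\subseteq\Omega$ consist of $0$ and the $a$ symbols that follow $h$ in the cyclic order on $[s]$. The symbol $0$ lies in all the sets $W_h$, and every other symbol lies in exactly $a$ of them.

For each $v\in V$ and $\omega\in\Omega^R$ there is a home machine $(v,\omega)$, with $s$ *ordinary jobs* $(v,\omega,h)$, $h\in[s]$. Each can be placed whole on its home machine, with size $1/(s-a)$ and cost 1. All other pieces have cost 0. The *signature* of the job $(v,\omega,h)$ is

$$\{\ell\in[R]:\omega_\ell\in W_h\}.$$

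Since $|W_h|=a+1$, the signature of a uniformly random ordinary job of $v$ has distribution $\mu_p$.

**Fillers.** Each $v$ has $(s+1)^{R-1}$ *fillers*. A filler can be placed whole on any home machine of $v$, with size $q$.

**Tests.** A *table at $v$* is an $r\times s$ array of ordinary jobs of $v$. Its exceptional labels are those of the table formed by the signatures.

A *test* consists of edges $e_k=(u,v_k)$, $k\in[Q]$, with a common endpoint $u$ and distinct endpoints $v_k$, together with a table at each $v_k$. If $J_k$ is the set of exceptional labels of the $k$-th table, we require the sets $\pi_{e_k}(J_k)$ to be pairwise disjoint. We include every possible test.

Each test has $r^Q$ test machines of its own, one for each way of choosing one row from each table. The $Qs$ entries of the chosen rows are the *entries of the machine*. The test also has one *test job*, which can be placed whole on any of these machines, with size $q-s\eta$.

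**Splitting ordinary jobs.** An ordinary job that occurs $f\ge1$ times among the entries of a test machine has a piece of size $f\eta$ there. It also has a piece of size $\eta$ on each of $4/\eta$ private machines, which no other job can use. If job $j$ has $k_j$ test and private machines in total, each of these pieces has fraction $1/k_j$.

In a solution, we call an ordinary job *split* if it is not on its home machine. A split job must use all of its $k_j$ other pieces.

The instance has equal parts. Since the $v_k$ in a test are distinct, we always have $f\le s$, so all sizes are at most $q$ by (9). For fixed $a,s,Q,R$ there are $O(|E|^Q)$ tests, and the construction takes polynomial time. We set the budget $C$ to $1-p$ times the number of ordinary jobs.

### 4.3 Analysis

**Proposition 3** *If some labeling $\sigma$ satisfies all edges, there is a solution of makespan at most 1 and cost $C$ in which the fractions of every job sum to exactly 1.*

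**Proof.** Split an ordinary job of $v$ if its signature contains $\sigma(v)$, and keep it at home otherwise. A fraction $p$ of the ordinary jobs is split, so the cost is $C$.

If $\omega_{\sigma(v)}\ne0$, the home machine $(v,\omega)$ keeps $s-a$ jobs and has load 1. The other $(s+1)^{R-1}$ home machines of $v$ keep no job, and we put one filler on each. Private machines have load at most $\eta$.

Consider a test. Since $\pi_{e_k}(\sigma(v_k))=\sigma(u)$ for all $k$, the disjointness condition implies that $\sigma(v_k)$ is exceptional for at most one $k$. In each of the other tables, every row has at most $a+1$ split entries, and some row has none.

Each machine of the test therefore has at most $Q(a+1)+s$ split entries, and load at most 1. One of them has at most $s$ split entries. We place the test job there, for a load of at most $s\eta+(q-s\eta)\le1$. □

Given a solution and $\delta\in(0,1]$, call $v\in V$ *dense* if at least a fraction $\delta$ of its ordinary jobs is split.

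**Proposition 4** *Let $K$ be given by Lemma 2, and let $\gamma<\delta^Q/(Q^2(1+K^2))$. Suppose that no labeling satisfies more than a fraction $\gamma$ of the edges. Then every solution in which at least a fraction $\delta$ of $V$ is dense has makespan at least $\lambda$.*

**Proof.** For a dense $v$, the signatures of its split jobs form a family of $\mu_p$-measure at least $\delta$. By Lemma 2, we can fix a table at $v$ that consists of split jobs and whose set $J_v$ of exceptional labels has at most $K$ elements. For all other $v$ put $J_v=\emptyset$.

Choose $u\in U$ with probability proportional to its degree. Then choose $Q$ independent uniformly random edges $e_k=(u,v_k)$. Each $e_k$ is uniform in $E$, so each $v_k$ is uniform in $V$. We make three estimates.

First, let $\phi_u$ be the fraction of edges at $u$ that lead to dense vertices. Then $\mathbb E[\phi_u]\ge\delta$. By Jensen's inequality, all $v_k$ are dense with probability $\mathbb E[\phi_u^Q]\ge\delta^Q$.

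Second, for $k\ne k'$ we have $v_k=v_{k'}$ with probability at most $\gamma$.

Third, for $k\neq k'$ let $\zeta$ be the probability that $\pi_{e_k}(J_{v_k})$ and $\pi_{e_{k'}}(J_{v_{k'}})$ intersect. To bound $\zeta$, consider the following random labeling. Each $v$ takes a uniform label from $J_v$. Each $u$ independently picks a uniform edge $e'=(u,v')$ and a fresh uniform label $\ell\in J_{v'}$, and takes $\pi_{e'}(\ell)$. Arbitrary labels are used where a set is empty. The expected fraction of satisfied edges is at least $\zeta/K^2$, so $\zeta\le K^2\gamma$.

Thus, with probability at least $\delta^Q-Q^2(1+K^2)\gamma>0$, the vertices $v_k$ are dense and distinct and the sets $\pi_{e_k}(J_{v_k})$ are pairwise disjoint. Their tables then form a test in which every entry is split.

Every machine of this test has load at least $Qs\eta$ from ordinary jobs. One of them also holds the test job, and has load at least $Qs\eta+q-s\eta=\lambda$. □

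**Proof of Theorem 3.** In each case we first choose $a,s,\delta$, with $s-a\ge1/q$ and $q+s/(a+1)>\rho$. We then choose $Q$ so that (9) holds and $\lambda>\rho$. Finally we choose $K$ by Lemma 2, $\gamma$ as in Proposition 4, and $R,R'$ by Fact 1. This order is legitimate because $K$ does not depend on $R$.

Positive instances are handled by Proposition 3. For negative instances, Proposition 4 reduces our task to showing that the solutions in question have at least a fraction $\delta$ of dense vertices.

(i) Take $s=2a$ with $a$ sufficiently large, and $\delta=q/(3s(s+1))$. Suppose that a solution has makespan at most $\rho<2+q\le3$, and fix $v\in V$.

A home machine holds at most $3/q$ fillers. Hence at least $q(s+1)^{R-1}/3$ home machines of $v$ hold a filler. Each of them has a split job, since otherwise its load would be at least $q+s/(s-a)=q+2$. The vertex $v$ has $s(s+1)^R$ ordinary jobs, so it is dense. This holds for every $v$.

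(ii) Choose a rational $t$ with $1-1/\alpha<t<1/2$ and $q+1/t>\rho$. Take $a/s=t$ with $s$ sufficiently large. Since $p>t$, the number $\delta=(1-\alpha(1-p))/2$ is positive.

A solution of cost at most $\alpha C$ keeps at most a fraction $\alpha(1-p)=1-2\delta$ of the ordinary jobs at home. All vertices have equally many ordinary jobs, and those that are not dense contribute at most $\delta$ to the overall fraction of split jobs. Hence at least a fraction $\delta$ of the vertices is dense. □

Theorems 1, 2 and 3 with $q=1$ give the following summary.

**Corollary 2** *Assume P ≠ NP, and let $\alpha,\rho\ge1$ be rational.*

*(a) The best polynomial-time approximation factor for the makespan of FAPP is exactly 3.*

*(b) FAPP has a $(2,3)$-algorithm. It has no $(\alpha,\rho)$-algorithm with $\rho<3$, and no $(\alpha,3)$-algorithm with $\alpha<2$.*

*(c) Instances with equal parts admit an $(\alpha,\rho)$-algorithm if and only if $\rho\ge3$ and $1/\alpha+1/(\rho-1)\le1$.*

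### 4.4 Penalties in terms of setups, weight or cost

The hardness does not depend on restricting the fractions to finite lists. It carries over to the model of [4] with lot-size limits, and to both forms of penalty in [12].

**Proposition 5** *Let the fractions range over $[0,1]$ with $\sum_ix_{ij}=1$, and fix $\rho<3$. Distinguishing makespan at most 1 from makespan greater than $\rho$ is NP-hard in each of the following models.*

*(a) A positive fraction takes only a setup time $s_{ij}$, and fractions are limited by $x_{ij}\le u_{ij}$.*

*(b) The loads are nondecreasing step functions with $G_{ij}(0)=0$ and $G_{ij}(x)\ge x\,G_{ij}(1)$.*

*(c) The loads are linear, $G_{ij}(x)=w_{ij}x$, the costs are nonnegative and vanish at $x=0$ and $x=1$, and only solutions of cost zero are counted.*

**Proof.** Take the instance of Theorem 3(i) with $q=1$ and discard its costs. Give every pair that has no piece a piece of fraction 1 and size 4. Each pair now has exactly one piece, of fraction $u$ and size $g$. If $u<1$, then $g/u\ge\eta k_j\ge4$, because of the private machines.

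In model (a), use setup time $g$ and limit $u$. In model (b), set $G(x)=g$ for $0<x\le u$ and $G(x)=g/u$ for $x>u$. In model (c), set $w=g/u$, with cost 0 at $x\in\{0,u,1\}$ and cost 1 elsewhere.

The solution of Proposition 3 is valid in all three models and has the same loads. Conversely, take a solution of makespan at most $\rho$, of cost zero in case (c). It uses none of the added pairs and no fraction above $u$. Raising each positive fraction to $u$ changes no load and gives a solution of the original instance. □

## 5 Conclusions

For a single knapsack, arbitrary splitting penalties leave the approximability unchanged [12]. For unrelated machines they make it strictly worse, unless P = NP: the best factor for the makespan becomes exactly 3. A factor of 2 remains necessary even when all pieces are arbitrarily small, and a cost budget can no longer be respected with any constant violation of the capacities.

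Two questions remain. For cost factors below 2, we have matched the lower bound only on instances with equal parts, and we give no algorithm for general instances in that range. Moreover, our reduction relies on loads that are not concave in the fraction, or on costs that forbid some fractions. It gives no new bound for setup times without lot-size limits, nor for unsplittable jobs.
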